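\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\unf}[1]{_{\langle #1\rangle}}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\lsv}{lsv}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Samp}{Samp}
\DeclareMathOperator{\rank}{rank}

\title{Recompressing Hadamard Products of Tensors\\ at Nearly the Cost of Rounding a Sum}
\author{Claude}
\date{Autonomous unpublished manuscript}

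\begin{document}
\maketitle

\begin{abstract}
Computing with tensors in low-rank formats requires recompression after each arithmetic operation.
The Hadamard (entrywise) product is a particular bottleneck, because it squares the ranks.
Randomized range finders with Khatri-Rao or tensor train test vectors avoid forming the product.
However, they still cost at least a factor of the rank $r$ more than rounding a sum, and no worst-case error bounds are known for the faster interpolation methods.
We show that this factor can be removed.
For tensors of order $d$ and mode size $n$, we recompress the product of two tensor trains in $\tO(d^3nr^3)$ operations, where previous guarantees required order $r^4$.
For two Tucker tensors of fixed order the cost is $\tO(nr^2+r^{d+1})$; for $d=3$ this replaces $nr^3+r^6$ by $nr^2+r^4$.
For every input, with high probability, the output has the prescribed rank and meets the TT-SVD or HOSVD error bound up to a factor $1+\epsilon$ and an additive tolerance that enters the cost logarithmically.
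The algorithms use a very small random projection to decide which entries of the product to read.
A reduction from triangle counting shows that the exponent $3$ cannot be lowered without subcubic Boolean matrix multiplication.
\end{abstract}

\section{Introduction}
Low-rank formats make it possible to compute with tensors that are far too large to store.
Two of the most widely used are the Tucker format~\cite{DDV00} and the tensor train (TT) format~\cite{Ose11}, also known as a matrix product state.
A computation in either format alternates between arithmetic, which increases the ranks, and rounding, which reduces them again.
Linear operations are inexpensive.
For tensors of order $d$, mode size $n$ and rank $r$, rounding a sum by singular value decompositions (SVDs) takes $O(dnr^3)$ flops in the TT format and $O(dnr^2+d(2r)^{d+1})$ flops in the Tucker format.

Nonlinear problems also need the Hadamard product $\T{A}\ast\T{B}$, whose rank can be as large as $r^2$.
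Kressner and Peri\v{s}a~\cite{KP17} proposed recompressing it with a randomized range finder whose test vectors are Kronecker products, that is, with a Khatri-Rao random projection (KRP).
Saibaba, Verma and Ballard~\cite{SVB25} supplied an error analysis for this approach, and much recent work has reduced the number of test vectors that such analyses require.
There is a limit to what this can achieve.
Applying one test vector costs about as much as the inner product $\langle\T{A},\T{B}\rangle$, and a range finder for rank $r$ needs at least $r$ test vectors.
The final projection onto the computed bases is at least as expensive.
In the TT format the resulting cost is of order $r^4$, and it typically dominates solvers for nonlinear equations such as the Navier--Stokes equations~\cite{Rit26}.

This paper shows that, as far as $n$ and $r$ are concerned, a product can be rounded as cheaply as a sum, up to logarithmic factors.
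We do not use the random projection to find a range.
We use it to locate the error of a current approximation, and for this purpose its size need only be logarithmic in $r$.
The next approximation is built from entries of the product, which are cheap to compute in blocks.

\paragraph{Contributions}
The main result is Theorem~\ref{thm:main}, and Table~\ref{tab:cost} compares it with earlier methods. The paper contains the following.
\begin{enumerate}
\item In Section~\ref{sec:main}, we give a sampling analysis in which any low-rank approximation, however inaccurate, leads to a better one. The error contracts geometrically to the bound satisfied by SVD-based rounding.
\item In Section~\ref{sec:tt}, we recompress the Hadamard product of two tensor trains in $\tO(d^3nr^3)$ flops. To our knowledge this is the first algorithm with a worst-case quasi-optimality guarantee whose cost is below $r^4$. It also estimates its own global error, so that the rank can be chosen adaptively.
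\item In Section~\ref{sec:tucker}, we solve the recompression problem of~\cite{KP17,SVB25} in $\tO(nr^2+r^{d+1})$ flops for fixed $d$. The number of KRP columns does not depend on $r$.
\item In Section~\ref{sec:lower}, we show that each of the terms $r^3$, $nr^2$ and $r^{d+1}$ is the classical cost of a triangle counting problem that any such algorithm solves.
\end{enumerate}

\begin{table}[!ht]
\centering
\begin{tabular}{l|cc}
\hline
Method & TT & Tucker, $d=3$\\ \hline
Form the product, then round by SVDs & $nr^6$ & $nr^4+r^8$\\
Randomized range finder and projection & $nr^4$ & $nr^3+r^6$\\
Theorem~\ref{thm:main} & $nr^3$ & $nr^2+r^4$\\ \hline
For comparison: round a sum by SVDs & $nr^3$ & $nr^2+r^4$\\ \hline
\end{tabular}
\caption{Cost of recompressing a Hadamard product to rank $r$ with an error guarantee. The order and the accuracy parameters are fixed, and logarithmic factors are omitted.}
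\label{tab:cost}
\end{table}

\paragraph{Related work}
Before~\cite{KP17}, Hadamard products in the Tucker format were treated by cross approximation of Gram matrices~\cite{STZ10} and by Krylov-type methods~\cite{GOS10}.
Sharper embedding results for KRPs than those of~\cite{SVB25} are given in~\cite{BM26,CEMT25}.
In the TT format, randomized rounding~\cite{ABC23} has been adapted to products in~\cite{CET25,SHXY24}.
Cazeaux, Dupuy and Figueroa Justiniano~\cite{CDF26} prove quasi-optimality of randomized rounding with TT-structured sketches.
For Hadamard products, the cost of these TT methods grows at least like $r^4$.

The closest works in aim are recursive sketched interpolation~\cite{MKLS26} and alternating cross interpolation~\cite{Rit26}.
Both have cubic cost per sweep, are linear in $d$, and perform well in experiments.
We know of no worst-case error bound for either.
Such a bound cannot come from reading entries alone: if $\T{A}=\T{B}$ has a single nonzero entry, then finding that entry takes order $n^d$ reads.

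We build on several known ideas.
Sampling columns according to a residual is due to Deshpande et al.~\cite{DRVW06}.
Mixing residual norms with leverage scores, and the regularized matrix Bernstein argument in Lemma~\ref{lem:columns}, follow Cohen et al.~\cite{CEMMP15,CMM17}.
Woodruff and Zandieh~\cite{WZ20} sample a multi-index one mode at a time from sketched marginals, within an iterative refinement scheme for kernel matrices.
Bharadwaj et al.~\cite{BMM23} sample within a mode by descending a binary tree.
Gaussian TT sketches are studied in~\cite{ABC23,CEMT26,CDF26,RR20}; it is shown in~\cite{CEMT26,CDF26} that a sketch rank proportional to $d$ suffices to preserve norms.
Reducing the variance of a sampled projection by subtracting the previous approximation appears in~\cite{Kri19}, and recovering a Tucker core from a Cartesian grid is the basis of the sensor placement method in~\cite{FS23,SVB25}.
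The new ingredients are samplers for the residual of a Hadamard product whose cost per sample is a factor $r$ below that of a test vector, and a sweep that turns these samples into a contraction without any exact projection.

\section{Background}\label{sec:background}
\subsection{Notation}
Capital letters are matrices and calligraphic letters are tensors.
The input tensors are real, have order $d\ge2$, and have all mode sizes equal to $n\ge2$; unequal sizes can be padded with zeros.
We write $[n]=\{1,\dots,n\}$ and order multi-indices lexicographically.
The Frobenius and Euclidean norms are written $\|\cdot\|$, and the spectral norm is $\|\cdot\|_2$.

For a matrix $M$, let $\tau_s(M)=\sum_{j>s}\sigma_j(M)^2$.
If $W$ has orthonormal columns, then $\tau_s(W^\top M)\le\tau_s(M)$.
The matrix $\lsv_s(M)$ consists of $s$ leading left singular vectors of $M$; it is the identity if $M$ has at most $s$ rows.

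Costs are counted in exact real arithmetic.
A square root or a random number has unit cost, and a thin QR factorization or SVD of an $a\times b$ matrix costs $O(ab\min\{a,b\})$.
The notation $\tO$ hides a fixed power of $\ln(dnr\ln(4/\eta)/(\epsilon\delta))$, with $\epsilon,\delta,\eta$ as in Theorem~\ref{thm:main}.
For a single sweep with parameters $\alpha,\beta$, it hides a fixed power of $\ln(dnr/(\alpha\beta))$.

\subsection{Tucker and tensor train decompositions}
A Tucker tensor of rank at most $r\le n$ has the form
\[
[\T{G};U_1,\dots,U_d]=\T{G}\times_1U_1\cdots\times_dU_d,
\]
where each $U_k$ has $n$ rows and at most $r$ columns.
The mode-$k$ unfolding of $\T{X}$ is $X_{(k)}\in\R^{n\times n^{d-1}}$.
For matrices $Q_k$ with orthonormal columns~\cite[Theorem 5.1]{VVM12},
\begin{equation}\label{eqn:hosvd}
\|\T{X}-\T{X}\times_1Q_1Q_1^\top\cdots\times_dQ_dQ_d^\top\|^2\le\sum_{k=1}^d\|(I-Q_kQ_k^\top)X_{(k)}\|^2 .
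\end{equation}

A tensor train of rank at most $r$ has entries $\T{A}(i_1,\dots,i_d)=A_1(i_1)\cdots A_d(i_d)$, where $A_k(i_k)\in\R^{r_{k-1}\times r_k}$, $r_0=r_d=1$ and $r_k\le r$.
For a prefix $i\in[n]^k$ and a suffix $j\in[n]^{d-k}$, the products of the first $k$ and of the last $d-k$ factors are a row vector $A_{\le k}(i)$ and a column vector $A_{>k}(j)$.
These are the rows of a matrix $A_{\le k}$ and the columns of a matrix $A_{>k}$.
The $k$th sequential unfolding is $A\unf{k}=A_{\le k}A_{>k}\in\R^{n^k\times n^{d-k}}$.
We identify the $k$th core with the $nr_{k-1}\times r_k$ matrix $A_k$ for which $A_{\le k}=(A_{\le k-1}\otimes I_n)A_k$.
The core is left-orthonormal if $A_k^\top A_k=I$, and right-orthonormal if $\sum_iA_k(i)A_k(i)^\top=I$.
Cores $2,\dots,d$ can be made right-orthonormal in $O(dnr^3)$ flops~\cite{Ose11}.

For a target rank $s$, define
\begin{equation}\label{eqn:tau}
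\tau=\sum_{k=1}^{d-1}\tau_s(X\unf{k})\quad\text{(TT)},\qquad
\tau=\sum_{k=1}^{d}\tau_s(X_{(k)})\quad\text{(Tucker)}.
\end{equation}
These are the standard bounds on the squared errors of the TT-SVD~\cite{Ose11} and the higher-order SVD (HOSVD)~\cite{DDV00}.
Each summand is at most the squared error of the best rank-$s$ approximation in the format, so $\tau$ is at most $d$ times that error.

\subsection{Probability background}
\paragraph{Matrix concentration}
We use the following case of the matrix Bernstein inequality~\cite[Theorem 1.4]{Tro12}.
Let $M_1,\dots,M_\ell$ be independent and identically distributed (i.i.d.) symmetric matrices of order $D$ with $0\preceq M_i\preceq bI$ and $\E M_i\preceq I$. Then
\begin{equation}\label{eqn:bernstein}
\prob\Big\{\Big\|\frac1\ell\sum_{i=1}^\ell M_i-\E M_1\Big\|_2>t\Big\}\le2D\exp\Big(-\frac{\ell t^2}{2b(1+t/3)}\Big).
\end{equation}

\paragraph{Medians}
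Given $K$ points in a Euclidean space, assign to each point the radius of the smallest closed ball about it that contains more than $K/2$ of the points.
We call a point of least radius a \emph{median}.
The next lemma is standard; see~\cite{HS16}.

\begin{lemma}\label{lem:median}
If $z_1,\dots,z_K$ are i.i.d.\ and $\E\|z_1-z\|^2\le\sigma^2$, then their median $\hat z$ satisfies $\|\hat z-z\|^2\le36\sigma^2$ with probability at least $1-e^{-K/8}$.
\end{lemma}
\begin{proof}
Each point lies within $2\sigma$ of $z$ with probability at least $3/4$.
By Hoeffding's inequality, more than half of them do, except with probability $e^{-K/8}$.
Each such point then has radius at most $4\sigma$.
Hence the ball about $\hat z$ has radius at most $4\sigma$, and it contains one of these points.
\end{proof}

\paragraph{Sampling matrices}
Let $\pi\in\R^N$ be nonnegative with $\sum_j\pi_j\le1$.
We write $S\sim\Samp(\pi,\ell)$ if $S\in\R^{N\times\ell}$ has i.i.d.\ columns, each equal to $e_j/\sqrt{\ell\pi_j}$ with probability $\pi_j$, and equal to zero with the remaining probability.
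Such a matrix is stored as a list of indices and weights.
If $V$ has orthonormal columns, its \emph{leverage distribution} $\lev(V)$ gives row $j$ the probability $\|V(j,:)\|^2/\|V\|^2$.

\begin{lemma}\label{lem:rows}
Let $Q$ have at most $r$ orthonormal columns, let $S\sim\Samp(\lev(Q),m)$, and let $F=Q^\top SS^\top$. Then
\[
\E F=Q^\top,\qquad \E(F-Q^\top)^\top(F-Q^\top)\preceq\frac rmI,\qquad \E F^\top F\preceq\Big(1+\frac rm\Big)I .
\]
\end{lemma}
\begin{proof}
Let $u=\lev(Q)$. The matrix $F$ is an average of $m$ independent copies of $F_1=Q(i,:)^\top e_i^\top/u_i$, with $i$ drawn from $u$.
We have $\E F_1=Q^\top$ and $\E F_1^\top F_1=\|Q\|^2\sum_{i:u_i>0}e_ie_i^\top\preceq rI$.
This gives the first two claims. The third follows by adding $QQ^\top\preceq I$.
\end{proof}
We call $F$ an \emph{$m$-point estimate} of $Q^\top$. Computing $FZ$ requires only $m$ rows of $Z$.
Leverage distributions of orthonormal tensor bases are easy to sample; part (a) of the next lemma is from~\cite{BRMR24,FV12}.

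\begin{lemma}\label{lem:lev}
Suppose that all ranks are at most $r$. Drawing an index from $\lev(V)$, or computing a given row of $V$, takes
\begin{enumerate}
\item[(a)] $O(dnr^2)$ flops if $V=Y_{>k}^\top$ has right-orthonormal cores or $V=Y_{\le k}$ has left-orthonormal cores;
\item[(b)] $O(dnr+dr^d)$ flops if $V=(P_1\otimes\cdots\otimes P_{d-1})\widehat V$, where each $P_t$ has $n$ rows, and $\widehat V$ and each $P_t$ have at most $r$ orthonormal columns.
\end{enumerate}
\end{lemma}
\begin{proof}
A row is computed by direct multiplication.
To sample, choose a column $c$ uniformly, and then draw $j$ with probability $V(j,c)^2$ as follows.

For (a), start with $y=e_c^\top$. For $t=k+1,\dots,d$, draw $j_t=i$ with probability $\|yY_t(i)\|^2/\|y\|^2$ and replace $y$ by $yY_t(j_t)$.
These probabilities telescope to $V(j,c)^2$. The left-orthonormal case is symmetric.

For (b), the column is a Tucker tensor $[\T{D};P_1,\dots,P_{d-1}]$, and the marginal of its first index is proportional to $\|P_1(i,:)D_{(1)}\|^2$.
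Choose a column $y$ of $D_{(1)}$ with probability proportional to $\|y\|^2$, and then choose $i$ with probability $(P_1y)_i^2/\|y\|^2$.
Replace $\T{D}$ by $\T{D}\times_1P_1(i,:)$ and continue with the next mode.
\end{proof}

\subsection{Khatri-Rao random projections}
The columns of a KRP are independent copies of $\omega=\omega_1\otimes\cdots\otimes\omega_d$.
We take the entries of the vectors $\omega_t\in\mathbb{C}^n$ to be independent and uniform on $\{\pm1,\pm\sqrt{-1}\}$.
Only the following two moments are needed; compare~\cite{CEMT25,SVB25}.

\begin{lemma}\label{lem:krp}
For every $x\in\R^{n^d}$, we have $\E|\omega^\top x|^2=\|x\|^2$ and $\E|\omega^\top x|^4\le2^d\|x\|^4$.
\end{lemma}
\begin{proof}
For fixed $z\in\mathbb{C}^n$, expansion gives $\E|\omega_1^\top z|^2=\|z\|^2$ and $\E|\omega_1^\top z|^4=2\|z\|^4-\sum_i|z_i|^4$.
Write $\omega^\top x=\omega_1^\top z$, where $z_i$ is the product of $\omega_2\otimes\cdots\otimes\omega_d$ with the $i$th block of $x$.
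By Minkowski's inequality, $\E\|z\|^4\le\big(\sum_i(\E|z_i|^4)^{1/2}\big)^2$.
Both claims follow by induction on $d$.
\end{proof}

\section{Recompression by residual sampling}\label{sec:main}
Section~\ref{ssec:result} contains the main theorem. Section~\ref{ssec:columns} develops the part of the analysis that is common to both formats, and Section~\ref{ssec:proof} deduces the theorem from bounds for a single sweep.

\subsection{Main result}\label{ssec:result}
\begin{theorem}\label{thm:main}
Let $\T{A}$ and $\T{B}$ have rank at most $r$, both in the TT format or both in the Tucker format, and let $\T{X}=\T{A}\ast\T{B}$.
Let $s\le r$ be the target rank, let $\tau$ be given by~\eqref{eqn:tau}, and let $0<\epsilon,\delta,\eta<1$.
There is a randomized algorithm that returns a tensor $\T{Y}$ of rank at most $s$ in the same format such that, with probability at least $1-\delta$,
\begin{equation}\label{eqn:main}
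\|\T{X}-\T{Y}\|^2\le(1+\epsilon)\,\tau+\eta\,\|\T{X}\|^2 .
\end{equation}
Its cost in flops is $\epsilon^{-4}+\ln(1/\eta)$ times
\[
\tO(d^3nr^3)\quad\text{(TT)},\qquad \tO\big(2^dd^7(nr^2+r^{d+1})\big)\quad\text{(Tucker)}.
\]
\end{theorem}

A target rank above the input ranks is covered by increasing $r$.
There is no assumption of incoherence, smoothness or singular value decay.
Both terms in~\eqref{eqn:main} refer to the product itself, which matters because $\|\T{X}\|$ can be arbitrarily small compared with $\|\T{A}\|\|\T{B}\|$.
Since the cost is logarithmic in $1/\eta$, the second term can be placed at the level of the working precision.
The factor $2^d$ in front of $r^{d+1}$ is also present when a sum of two Tucker tensors is rounded by SVDs.

\subsection{Sampling the columns of an unfolding}\label{ssec:columns}
Fix parameters $0<\alpha\le1/20$ and $0<\beta<1$. For the rest of the paper, set
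\begin{equation}\label{eqn:params}
\ell=\big\lceil7600\,dr\,\alpha^{-2}\ln(6r^2/\beta)\big\rceil,\qquad K=\lceil8\ln(1/\beta)\rceil .
\end{equation}
In this subsection, $X$ is a matrix of rank at most $r^2$, as is every unfolding of $\T{X}$ in~\eqref{eqn:tau}.
Let $Y$ be a matrix of the same size with $Y=YVV^\top$, where $V$ has between $1$ and $r$ orthonormal columns.
Let $R=X-Y$, suppose that $\Delta=\|R\|^2>0$, and define two distributions on the column indices by
\[
u=\lev(V),\qquad q_j=\|R(:,j)\|^2/\Delta .
\]
There are exponentially many columns, and it is useful to allow the sampler to be inaccurate on some of them.

\begin{definition}\label{def:adm}
A nonnegative vector $\pi$ with $\sum_j\pi_j\le1$ is \emph{admissible} if the set
$J=\{j:\pi_j<\max\{u_j,q_j\}/50\}$
satisfies $\sum_{j\in J}(u_j+q_j)\le\beta/\ell$.
\end{definition}

\begin{lemma}\label{lem:columns}
Let $\pi$ be admissible and let $S\sim\Samp(\pi,\ell)$. With probability at least $1-2\beta$,
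\begin{equation}\label{eqn:RS}
\|RS\|^2\le50\Delta
\end{equation}
and, simultaneously for all matrices $L$ with $\|L\|_2\le1$ and $\rank L\le r$,
\begin{equation}\label{eqn:pcp}
\big|\,\|LXS\|^2-\|LX\|^2\big|\le\alpha\big(\|LX\|^2+\Delta/d\big).
\end{equation}
\end{lemma}
\begin{proof}
\emph{1. The exceptional columns are not drawn.}
Since $\sum_{j\in J}\pi_j\le\beta/\ell$, with probability at least $1-\beta$ no column of $S$ selects an index in $J$.
On this event, every nonzero column of $RS$ has squared norm $\Delta q_j/(\ell\pi_j)\le50\Delta/\ell$, which gives~\eqref{eqn:RS}.

\emph{2. Concentration.}
Let $\lambda=\Delta/(dr)$ and factor $X=\Xi Z$, where
\[
\Xi=\begin{bmatrix}d^{-1/2}\,YV&\lambda^{1/2}I\end{bmatrix},\qquad
Z=\begin{bmatrix}d^{1/2}\,V^\top\\ \lambda^{-1/2}R\end{bmatrix}.
\]
Put $H=ZZ^\top+I$ and $f_j=H^{-1/2}Z(:,j)$. Then
\[
\|f_j\|^2\le\|Z(:,j)\|^2\le dr(u_j+q_j),\qquad \Phi:=\sum_jf_jf_j^\top\preceq I .
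\]
The vectors $f_j$ span a space of dimension $\rank Z\le r^2+2r\le3r^2$, and we work in that space.
Let $M_i=f_jf_j^\top/\pi_j$ if column $i$ of $S$ selects an index $j\notin J$, and let $M_i=0$ otherwise.
Then $0\preceq M_i\preceq100\,dr\,I$.
If $j\notin J$ and $\pi_j=0$, then $f_j=0$. Hence $\E M_i=\sum_{j\notin J}f_jf_j^\top\preceq I$, and
\[
\|\Phi-\E M_i\|_2\le\sum_{j\in J}\|f_j\|^2\le dr/\ell\le\alpha/6 .
\]
By~\eqref{eqn:bernstein} with $b=100dr$ and $t=\alpha/6$, the average of the $M_i$ is within $\alpha/6$ of $\E M_1$, except with probability $6r^2\exp(-\ell\alpha^2/(7600dr))\le\beta$.
On the event of step 1, this average equals $H^{-1/2}ZSS^\top Z^\top H^{-1/2}$.
Thus, with probability at least $1-2\beta$, both~\eqref{eqn:RS} and the following hold:
\begin{equation}\label{eqn:loewner}
-\tfrac\alpha3H\preceq ZSS^\top Z^\top-ZZ^\top\preceq\tfrac\alpha3H .
\end{equation}

\emph{3. Returning to $X$.}
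We have $\Xi H\Xi^\top=XX^\top+YY^\top/d+\lambda I$.
Multiply~\eqref{eqn:loewner} by $L\Xi$ on the left and by its transpose on the right, and take traces:
\[
\big|\,\|LXS\|^2-\|LX\|^2\big|\le\tfrac\alpha3\big(\|LX\|^2+\|LY\|^2/d+\lambda\|L\|^2\big).
\]
Now $\|LY\|^2\le2\|LX\|^2+2\Delta$ and $\lambda\|L\|^2\le\lambda r=\Delta/d$, which gives~\eqref{eqn:pcp}.
\end{proof}

The next lemma is deterministic. In particular, the matrix $W$ is allowed to depend on $S$.

\begin{lemma}\label{lem:subspace}
Suppose that~\eqref{eqn:pcp} holds. Let $W$ have orthonormal columns, let $\|\widetilde C-W^\top XS\|\le\nu$, and let $G=\lsv_s(\widetilde C)$ with $s\le r$. Then
\[
\|(I-GG^\top)W^\top X\|^2\le(1+4\alpha)\,\tau_s(X)+3\alpha\Delta/d+5\nu^2/\alpha .
\]
\end{lemma}
\begin{proof}
If $W$ has at most $s$ columns, the left side is zero.
Otherwise, let $M=W^\top X$ and $\Pi=GG^\top$, and let $\Pi_*$ be the orthogonal projector onto the range of $\lsv_s(M)$.
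Let $\Lambda$ be the orthogonal projector onto the sum of the ranges of $\Pi$ and $\Pi_*$.
Then $\Lambda-\Pi$ and $\Lambda-\Pi_*$ are orthogonal projectors of rank at most $s$. Set
\[
a=\|(\Lambda-\Pi)M\|^2,\qquad b=\|(\Lambda-\Pi_*)M\|^2,\qquad c=\|(I-\Lambda)M\|^2 .
\]
We must bound $a+c$, and we know that $b+c=\tau_s(M)\le\tau_s(X)$.

The choice of $G$ gives $\|\Pi\widetilde C\|\ge\|\Pi_*\widetilde C\|$, and so $\|(\Lambda-\Pi)\widetilde C\|\le\|(\Lambda-\Pi_*)\widetilde C\|$. By the triangle inequality,
\[
\|(\Lambda-\Pi)MS\|^2\le\big(\|(\Lambda-\Pi_*)MS\|+2\nu\big)^2\le(1+\alpha)\big(\|(\Lambda-\Pi_*)MS\|^2+4\nu^2/\alpha\big).
\]
Applying~\eqref{eqn:pcp} with $L=(\Lambda-\Pi)W^\top$ and with $L=(\Lambda-\Pi_*)W^\top$ yields
\[
(1-\alpha)a\le(1+\alpha)^2b+\alpha(2+\alpha)\Delta/d+4(1+\alpha)\nu^2/\alpha .
\]
For $\alpha\le1/20$ this implies $a\le(1+4\alpha)b+3\alpha\Delta/d+5\nu^2/\alpha$. Add $c$ to both sides.
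\end{proof}

\paragraph{Discussion}
Nothing is assumed about the quality of $Y$, and $Y=0$ is allowed.
The old error $\Delta$ enters Lemma~\ref{lem:subspace} with a coefficient of order $\alpha/d$, so it is still damped after summing over all unfoldings.
Two tasks remain in each format.
We must sample from an admissible $\pi$ without computing $q$, and we must obtain the new cores without projecting $\T{X}$ exactly.

\subsection{Proof of Theorem~\ref{thm:main}}\label{ssec:proof}
Theorems~\ref{thm:tt} and~\ref{thm:tucker} below provide a \emph{sweep} for each format.
A sweep maps any $\T{Y}$ of rank at most $s$ to a tensor $\T{Y}'$ of rank at most $s$ such that, with probability at least $1-4d\beta$,
\begin{equation}\label{eqn:sweep}
\|\T{X}-\T{Y}'\|^2\le(1+4\alpha)\,\tau+5\alpha\,\|\T{X}-\T{Y}\|^2 .
\end{equation}
Its cost is $\alpha^{-4}$ times the corresponding expression in Theorem~\ref{thm:main}.

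Let $T=\lceil\log_4(1/\eta)\rceil$ and $\beta=\delta/(4d(T+1))$.
Starting from $\T{Y}=0$, run $T$ sweeps with $\alpha=1/20$ and then one sweep with $\alpha=\epsilon/20$, each with fresh randomness.
With probability at least $1-\delta$, all of them satisfy~\eqref{eqn:sweep}.
Let $\Delta_t$ be the squared error after $t$ sweeps.
Then $\Delta_0=\|\T{X}\|^2$ and $\Delta_{t+1}\le\frac65\tau+\frac14\Delta_t$ for $t<T$, so $\Delta_T\le\frac85\tau+\eta\|\T{X}\|^2$.
The last sweep gives
\[
\Delta_{T+1}\le(1+\epsilon/5)\,\tau+(\epsilon/4)\Delta_T\le(1+\epsilon)\,\tau+\eta\|\T{X}\|^2 .
\]
Adding the costs of the $T+1$ sweeps finishes the proof.\qed

\section{Application: Hadamard products of tensor trains}\label{sec:tt}
Throughout this section, $\T{Y}$ is a tensor train of rank at most $s$ whose cores $2,\dots,d$ are right-orthonormal.
We write $\T{R}=\T{X}-\T{Y}$ and $\Delta=\|\T{R}\|^2$.
For $1\le k<d$, Section~\ref{ssec:columns} applies to $X\unf{k}=Y\unf{k}+R\unf{k}$ with $V=Y_{>k}^\top$.

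\subsection{Algorithm}\label{ssec:ttalg}
\paragraph{Sketching the residual}
Let $b=\lceil2\ln(12\ell/\beta^2)\rceil$ and $w=8db$, so that $w=\tO(d)$.
Draw $\Gamma_1\in\R^{n\times w}$ and $\Gamma_2,\dots,\Gamma_d\in\R^{wn\times w}$ with independent $N(0,1/w)$ entries.
Define, without forming them, the matrices
\[
\Omega_0=1,\qquad\Omega_t=(\Omega_{t-1}\otimes I_n)\Gamma_t\in\R^{n^t\times w}.
\]
For a suffix $j\in[n]^{d-t}$ with $0\le t\le d$, let $x(j)\in\R^{n^t}$ be column $j$ of $R\unf{t}$, and let
\[
\mu(j)=\|\Omega_t^\top x(j)\|^2 .
\]
This is an estimate of $\|x(j)\|^2$. For the empty suffix, $\mu(\emptyset)$ is an estimate of $\Delta$.
For $t\ge1$ and $z=(\Omega_{t-1}\otimes I_n)^\top x(j)$, we have
\begin{equation}\label{eqn:local}
\sum_{i\in[n]}\mu(i,j)=\|z\|^2,\qquad\mu(j)=\|\Gamma_t^\top z\|^2 .
\end{equation}

\paragraph{Sampling columns}
Suppose that $\mu(\emptyset)>0$. A \emph{path} is a multi-index generated from right to left.
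It starts from the empty suffix, and repeatedly extends the current suffix $j$ to $(i,j)$ with probability $\mu(i,j)/\sum_{i'}\mu(i',j)$.
By~\eqref{eqn:local}, the denominator is positive whenever $\mu(j)>0$.
Let $p(j)$ be the probability, given the $\Gamma_t$, that a path has the suffix $j$.

Fix $k$, let $u=\lev(Y_{>k}^\top)$, and put $\hat q_j=\mu(j)/\mu(\emptyset)$ for $j\in[n]^{d-k}$. Define
\begin{equation}\label{eqn:pi}
\pi^{(k)}_j=\begin{cases}p(j)/2&\text{if }\hat q_j>u_j,\\ u_j/2&\text{if }\hat q_j\le u_j.\end{cases}
\end{equation}
To draw a column of $S_k\sim\Samp(\pi^{(k)},\ell)$, toss a fair coin.
On heads, take the suffix $j$ of a path and keep it if $\hat q_j>u_j$.
On tails, draw $j$ from $u$ and keep it if $\hat q_j\le u_j$.
An index that is not kept gives a zero column.
With this rule, $p(j)$ is needed only along paths that were actually drawn.
The same $\ell$ independent paths serve for every $k$.

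\paragraph{The sweep}
Algorithm~\ref{alg:tt} proceeds from left to right, like the TT-SVD.
At step $k$ it needs the matrix $C_k=W_k^\top X\unf{k}S_k$, where $W_k=Q_{k-1}\otimes I_n$ and $Q_{k-1}$ is the orthonormal basis built so far, stored by its cores.
The contribution of $\T{Y}$ to $C_k$ is computed exactly, and only that of $\T{R}$ is sampled.

\begin{algorithm}[!ht]
\caption{One sweep in the TT format}\label{alg:tt}
\begin{algorithmic}[1]
\REQUIRE Tensor trains $\T{A},\T{B},\T{Y}$, target rank $s$, parameters $\alpha,\beta$
\STATE Right-orthonormalize $\T{Y}$ and draw $\Gamma_1,\dots,\Gamma_d$. If $\mu(\emptyset)=0$, return $\T{Y}$
\STATE Draw $\ell$ paths, and use them to draw $S_k\sim\Samp(\pi^{(k)},\ell)$ for $1\le k<d$
\STATE Set $S_d=1$ and $Q_0=1$
\FOR{$k=1,\dots,d$}
\STATE Draw independent $\ell$-point estimates $F_1,\dots,F_K$ of $Q_{k-1}^\top$
\STATE Let $D_k$ be the median of the matrices $(F_a\otimes I_n)R\unf{k}S_k$, $1\le a\le K$
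\STATE Set $\widetilde C_k=W_k^\top Y\unf{k}S_k+D_k$, where $W_k=Q_{k-1}\otimes I_n$
\STATE If $k<d$, set $G_k=\lsv_s(\widetilde C_k)$ and $Q_k=W_kG_k$
\ENDFOR
\RETURN The tensor train $\T{Y}'$ with cores $G_1,\dots,G_{d-1},\widetilde C_d$
\end{algorithmic}
\end{algorithm}

\paragraph{Computational cost}
Recall that $w=\tO(d)$, $\ell=\tO(dr/\alpha^2)$ and $K=\tO(1)$.

\emph{Preparing the sketch.}
For each column $a$ of $\Omega_t$, let $M_{t,a}=\sum_{i\in[n]^t}\Omega_t(i,a)A_{\le t}(i)^\top B_{\le t}(i)$.
These matrices have size at most $r\times r$. They satisfy $M_{0,1}=1$ and
\[
M_{t,a}=\sum_{a'}\sum_{i\in[n]}\Gamma_t\big((a',i),a\big)\,A_t(i)^\top M_{t-1,a'}B_t(i).
\]
All of them, and similarly all the matrices $\Omega_t^\top Y_{\le t}$, are computed in $O(dn(wr^3+w^2r^2))$ flops.

\emph{Drawing paths.}
Entry $a$ of $\Omega_t^\top x(j)$ is
\begin{equation}\label{eqn:cheap}
A_{>t}(j)^\top M_{t,a}\,B_{>t}(j)-(\Omega_t^\top Y_{\le t})(a,:)\,Y_{>t}(j).
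\end{equation}
This formula is the source of the saving: once a suffix is fixed, the two trains decouple over it, and only vectors need to be propagated.
Given the three suffix vectors, $\mu(j)$ costs $O(wr^2)$, and extending these vectors by one index costs $O(r^2)$.
So $\ell$ paths, with the values of $p$ and $\mu$ on all their suffixes, cost $O(\ell dnwr^2)$.

\emph{Drawing from leverage distributions.}
There are $O(dK\ell)$ further prefixes and suffixes.
By Lemma~\ref{lem:lev}(a) and~\eqref{eqn:cheap}, drawing one of them and computing its vectors, and $u_j$ and $\hat q_j$ where needed, costs $O((dn+w)r^2)$.

\emph{Reading entries.}
Each matrix $(F_a\otimes I_n)R\unf{k}S_k$ requires $\T{R}(i,i_k,j)$ for $\ell$ prefixes $i$, all $i_k\in[n]$, and at most $\ell$ suffixes $j$.
For fixed $i_k$, the corresponding block of $\T{A}$ is a product of matrices of sizes at most $\ell\times r$, $r\times r$ and $r\times\ell$.
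The same holds for $\T{B}$ and $\T{Y}$, and the block of $\T{R}$ follows entrywise.
Forming the blocks and applying the $F_a$ costs $O(dKn\ell^2r)$ in total.

\emph{Updating the cores.}
The matrices $W_k^\top Y_{\le k}=(Q_{k-1}^\top Y_{\le k-1}\otimes I_n)Y_k$ and $Q_k^\top Y_{\le k}=G_k^\top W_k^\top Y_{\le k}$ cost $O(nr^3)$ per step.
Forming $\widetilde C_k$, including the median, and computing its SVD cost $O(K^2n\ell^2r)$ per step.

Each of these contributions is $\tO(\alpha^{-4}d^3nr^3)$ over the whole sweep.

\subsection{Analysis}
The probability of a path is a product of up to $d$ approximate conditional probabilities.
Because the sketches $\Omega_t$ are nested, most of the error in this product telescopes away.

\begin{lemma}\label{lem:ttadm}
Let $\Delta>0$. Then $\mu(\emptyset)>0$ almost surely, and $\Delta/e\le\mu(\emptyset)\le e\Delta$ with probability at least $1-\beta$.
For each $1\le k<d$, the vector $\pi^{(k)}$ is admissible with probability at least $1-\beta$.
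\end{lemma}
\begin{proof}
\emph{1. Products of Gaussian distortions.}
Let $\zeta$ be a product, over distinct $t\in[d]$, of factors $\|\Gamma_t^\top N_t\|^2/\|N_t\|^2$, where the matrix $N_t$ is almost surely nonzero and is determined by $\Gamma_1,\dots,\Gamma_{t-1}$.
Conditionally on $\Gamma_1,\dots,\Gamma_{t-1}$, such a factor is a convex combination, over the nonzero columns of $N_t$, of variables distributed as $\xi=\chi^2_w/w$.
Since $w\ge8b$,
\[
\E\xi^b=\prod_{i=0}^{b-1}\Big(1+\frac{2i}w\Big)\le e^{b^2/w},\qquad
\E\xi^{-b}=\prod_{i=1}^{b}\Big(1-\frac{2i}w\Big)^{-1}\le e^{4b^2/w}.
\]
Jensen's inequality and successive conditioning give $\E\zeta^{\pm b}\le e^{4db^2/w}=e^{b/2}$.
By Markov's inequality,
\begin{equation}\label{eqn:zeta}
\prob\{|\ln\zeta|>1\}\le2e^{-b/2}.
\end{equation}

\emph{2. The estimates $\mu$.}
For a fixed nonzero $x\in\R^{n^m}$ with $1\le m\le d$, the ratio $\|\Omega_m^\top x\|^2/\|x\|^2$ is such a product.
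To see this, reshape $x$ into an $n^t\times n^{m-t}$ matrix $x\unf{t}$ and let $N_t=(\Omega_{t-1}\otimes I_n)^\top x\unf{t}$.
Then $N_1$ has the same entries as $x$, the matrix $N_{t+1}$ has the same entries as $\Gamma_t^\top N_t$, and $\Gamma_m^\top N_m=\Omega_m^\top x$.
By induction, all of these are almost surely nonzero.
Taking $x=x(\emptyset)$ proves the claims about $\mu(\emptyset)$, because $2e^{-b/2}\le\beta$.

\emph{3. The path probabilities.}
Fix $j=(j_{k+1},\dots,j_d)$, and let $J$ be the set in Definition~\ref{def:adm}.
If $x(j)=0$, then $q_j=\hat q_j=0$ and $\pi^{(k)}_j=u_j/2$, so $j\notin J$.
Otherwise, write $j_{>t}=(j_{t+1},\dots,j_d)$.
For $t\ge k$, the vector $x(j_{>t})$ contains $x(j)$ as a subvector, so $\mu(j_{>t})>0$ almost surely. Therefore
\[
p(j)=\prod_{t=k+1}^d\frac{\mu(j_{>t-1})}{\sum_i\mu(i,j_{>t})}=\hat q_j\,\zeta_1,
\qquad\text{where}\quad
\zeta_1=\prod_{t=k+1}^d\frac{\mu(j_{>t})}{\sum_i\mu(i,j_{>t})} .
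\]
By~\eqref{eqn:local}, $\zeta_1$ is a product of the kind in step 1.
By step 2, so are $\zeta_2=\mu(j)/\|x(j)\|^2$ and $\zeta_3=\mu(\emptyset)/\Delta$, and $\hat q_j=q_j\zeta_2/\zeta_3$.
By~\eqref{eqn:zeta}, all three lie in $[1/e,e]$, except with probability $6e^{-b/2}$.
When they do, both cases of~\eqref{eqn:pi} give
\[
\pi^{(k)}_j\ge\frac{\max\{u_j,\hat q_j\}}{2e}\ge\frac{\max\{u_j,q_j\}}{2e^3}\ge\frac{\max\{u_j,q_j\}}{50}.
\]
Thus $\prob\{j\in J\}\le6e^{-b/2}$ for every $j$.
The distributions $u$ and $q$ do not depend on the sketch, so
$\E\sum_{j\in J}(u_j+q_j)\le12e^{-b/2}\le\beta^2/\ell$.
Markov's inequality gives the last claim.
\end{proof}

\begin{theorem}[TT sweep]\label{thm:tt}
Algorithm~\ref{alg:tt} takes $\tO(\alpha^{-4}d^3nr^3)$ flops. Its output has rank at most $s$ and satisfies~\eqref{eqn:sweep} with probability at least $1-4d\beta$.
\end{theorem}
\begin{proof}
The cost was computed in Section~\ref{ssec:ttalg}.
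If $\Delta=0$, the algorithm returns $\T{Y}=\T{X}$, so assume that $\Delta>0$.

For each $k<d$, conditionally on the sketch, $S_k$ has the distribution $\Samp(\pi^{(k)},\ell)$.
By Lemmas~\ref{lem:ttadm} and~\ref{lem:columns}, the bounds~\eqref{eqn:RS} and~\eqref{eqn:pcp} hold for all $k<d$, except with probability $3(d-1)\beta$.
This is a union bound, so the sharing of paths does not affect it.
The bound~\eqref{eqn:RS} also holds for $k=d$, since $S_d=1$.

Condition on this event and on all choices made before step $k$ of the loop. The estimates $F_a$ are fresh, so by Lemma~\ref{lem:rows},
\[
\E\big\|(F_a\otimes I_n)R\unf{k}S_k-W_k^\top R\unf{k}S_k\big\|^2\le\frac r\ell\,\|R\unf{k}S_k\|^2\le\frac{50r\Delta}{\ell}.
\]
By Lemma~\ref{lem:median} and a union bound, except with a further probability $d\beta$,
\begin{equation}\label{eqn:noise}
\|\widetilde C_k-C_k\|^2\le\frac{1800\,r\Delta}{\ell}\le\frac{\alpha^2\Delta}{4d}\qquad\text{for }1\le k\le d .
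\end{equation}

It remains to decompose the error. As vectors, $\T{X}$ is $X\unf{d}$ and $\T{Y}'$ is $W_d\widetilde C_d$, and $C_d=W_d^\top X\unf{d}$. Hence
\[
\|\T{X}-\T{Y}'\|^2=\|\T{X}\|^2-\|W_d^\top X\unf{d}\|^2+\|\widetilde C_d-C_d\|^2 .
\]
We have $W_1=I_n$, and $W_{k+1}^\top X\unf{k+1}$ has the same entries as $G_k^\top W_k^\top X\unf{k}$.
The first two terms therefore form a telescoping sum, and
\[
\|\T{X}-\T{Y}'\|^2=\sum_{k=1}^{d-1}\|(I-G_kG_k^\top)W_k^\top X\unf{k}\|^2+\|\widetilde C_d-C_d\|^2 .
\]
By Lemma~\ref{lem:subspace} and~\eqref{eqn:noise}, the $k$th summand is at most $(1+4\alpha)\tau_s(X\unf{k})+5\alpha\Delta/d$.
The last term is at most $5\alpha\Delta/d$. Adding these bounds gives~\eqref{eqn:sweep}.
\end{proof}

\subsection{Extension to a prescribed tolerance}
In applications, the tolerance is often given and the rank is not. The estimate $\mu(\emptyset)$ handles this case.

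\begin{corollary}\label{cor:tol}
Let $\T{A},\T{B}$ be tensor trains of rank at most $r$, let $0<\theta<1$, and let $s_*\ge1$ be the least target rank for which $\tau\le\theta\|\T{X}\|^2/200$.
There is an algorithm that does not know $s_*$ and, with probability at least $1-\delta$, returns $\T{Y}$ of rank less than $2s_*$ with $\|\T{X}-\T{Y}\|^2\le\theta\|\T{X}\|^2$ in $\tO(d^3n\max\{r,s_*\}^3\ln(2/\theta))$ flops.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:ttadm} with $\T{Y}=0$ gives an estimate $\mu_0$ of $\|\T{X}\|^2$ within a factor $e$.
Apply Theorem~\ref{thm:main} with $\epsilon=1/2$, $\eta=\theta/200$ and $s=1,2,4,\dots$.
Stop when a fresh estimate of the squared error is at most $e^{-2}\theta\mu_0$.
If all runs and estimates succeed, then an accepted output meets the tolerance.
Moreover, the first run with $s\ge s_*$ is accepted, because $3e^2/200<e^{-2}$.
Since $s_*\le r^2$, a union bound over $O(\ln(2r))$ runs suffices.
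\end{proof}

\section{Application: Tucker recompression with Khatri-Rao projections}\label{sec:tucker}
Now let $\T{A}=[\T{G};U_1,\dots,U_d]$ and $\T{B}=[\T{H};U_1',\dots,U_d']$.
The current approximation is $\T{Y}=[\T{C};P_1,\dots,P_d]$, where each $P_k\in\R^{n\times s}$ has orthonormal columns; the first sweep uses $\T{C}=0$.
As before, $\T{R}=\T{X}-\T{Y}$ and $\Delta=\|\T{R}\|^2$.
Let $\widehat V_k\in\R^{s^{d-1}\times s}$ be the orthonormal factor in a thin QR factorization of $C_{(k)}^\top$.
Then Section~\ref{ssec:columns} applies to $X_{(k)}=Y_{(k)}+R_{(k)}$ with $V=V_k=\big(\bigotimes_{t\ne k}P_t\big)\widehat V_k$.

\subsection{Algorithm}\label{ssec:tuckeralg}
Examining all $n$ values of an index for every sample, as in Section~\ref{sec:tt}, would cost order $nr^3$.
We therefore find each index by bisection.

\paragraph{Sketching the residual}
Repeatedly halving $[n]$, as evenly as possible, produces a binary tree of $2n-1$ intervals with depth $\lceil\log_2n\rceil$.
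A \emph{box} is a product $\mathsf I=\mathsf I_1\times\cdots\times\mathsf I_d$ of such intervals.
For a box $\mathsf I$ and a KRP column $\omega$, define
\[
m(\mathsf I)=\sum_{i\in\mathsf I}\T{R}(i)^2,\qquad
z_\omega(\mathsf I)=\sum_{i\in\mathsf I}\T{R}(i)\,\omega_1(i_1)\cdots\omega_d(i_d).
\]
Set
\[
h=d\lceil\log_2n\rceil,\qquad w_0=576\cdot2^dh^2,\qquad K_0=\big\lceil8\ln\big((2n)^d/\beta\big)\big\rceil .
\]
Draw a KRP with $w=w_0K_0=\tO(2^dd^3)$ columns, a number that does not depend on $r$, and split it into $K_0$ groups of $w_0$ columns.
Let $\mu(\mathsf I)$ be the median of the $K_0$ group averages of $|z_\omega(\mathsf I)|^2$.

\paragraph{Sampling columns}
To draw a mode-$k$ fiber, start from the box $[n]^d$ and go through the modes $t\ne k$ in increasing order.
Halve the interval $\mathsf I_t$ until it is a single index.
At each step, choose between the two halves of the box with probabilities proportional to $\mu$, or uniformly if both values vanish.
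Let $p^{(k)}$ be the resulting distribution on the columns of $X_{(k)}$, and set
\[
\pi^{(k)}=\tfrac12\big(p^{(k)}+\lev(V_k)\big).
\]
For a given $j$, the value $p^{(k)}_j$ is found by following the bisections that lead to $j$.

\paragraph{The sweep}
Algorithm~\ref{alg:tucker} takes the new factors from the sampled fibers.
It obtains the new core from the exact projection of $\T{Y}$ and the values of $\T{R}$ on random Cartesian grids with $r$ points per mode.

\begin{algorithm}[!ht]
\caption{One sweep in the Tucker format}\label{alg:tucker}
\begin{algorithmic}[1]
\REQUIRE Tucker tensors $\T{A},\T{B},\T{Y}$, target rank $s$, parameters $\alpha,\beta$
\STATE Draw a KRP with $w$ columns. If $\mu([n]^d)=0$, return $\T{Y}$
\FOR{$k=1,\dots,d$}
\STATE Draw $S_k\sim\Samp(\pi^{(k)},\ell)$ and set $Q_k=\lsv_s(X_{(k)}S_k)$
\ENDFOR
\FOR{$a=1,\dots,K$}
\STATE Let $\T{D}_a$ be the average of $\lceil36\cdot2^d/\alpha\rceil$ independent copies of $\T{R}\times_1F_1\cdots\times_dF_d$, where the $F_k$ are independent $r$-point estimates of the $Q_k^\top$
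\ENDFOR
\STATE Set $\T{C}'=\T{Y}\times_1Q_1^\top\cdots\times_dQ_d^\top+\T{D}$, where $\T{D}$ is the median of $\T{D}_1,\dots,\T{D}_K$
\RETURN $\T{Y}'=[\T{C}';Q_1,\dots,Q_d]$
\end{algorithmic}
\end{algorithm}

\paragraph{Computational cost}
Fix a column $\omega$. The contribution of $\T{X}$ to $z_\omega(\mathsf I)$ is
\begin{equation}\label{eqn:box}
\big\langle\T{G},\ \T{H}\times_1M_1(\mathsf I_1)\cdots\times_dM_d(\mathsf I_d)\big\rangle,\qquad
M_t(\mathsf I_t)=\sum_{i\in\mathsf I_t}\omega_t(i)\,U_t(i,:)^\top U_t'(i,:),
\end{equation}
where $\langle\cdot,\cdot\rangle$ is the sum of entrywise products.
The contribution of $\T{Y}$ has the same form, since $\T{Y}$ is its own Hadamard product with the rank-one tensor of all ones.
Summing up the binary trees gives all the matrices $M_t(\mathsf I_t)$ in $O(dnr^2)$ flops.

Let $t_1\in\{1,2\}$ be the first mode that is bisected. Every box that we meet is of one of two kinds.
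\begin{enumerate}
\item Only mode $t_1$ is restricted. Then~\eqref{eqn:box} is a fixed linear function of $M_{t_1}(\mathsf I_{t_1})$. Its coefficients are computed once in $O(dr^{d+1})$ flops, and each evaluation costs $O(r^2)$.
\item The interval $\mathsf I_{t_1}$ is a single index $i$. Then $M_{t_1}(\mathsf I_{t_1})$ is an outer product, so we first contract $\T{G}$ with $U_{t_1}(i,:)$ and $\T{H}$ with $U_{t_1}'(i,:)$. This leaves cores of order $d-1$, and the whole evaluation costs $O(dr^d)$.
\end{enumerate}
Thus, after $O(wd(nr^2+r^{d+1}))$ flops of preparation, each value of $\mu$ costs $\tO(wdr^d)$.
Each of the $d\ell$ sampled columns needs at most $2h$ values, for a total of $\tO(\alpha^{-2}2^dd^7r^{d+1})$.

The remaining steps are standard.
For each mode, $\widehat V_k$ costs $O(r^{d+1})$ and the SVD costs $O(n\ell^2)$.
For each sampled column, the leverage draw, the leverage probability and the fiber of $\T{X}$ cost $O(dnr+dr^d)$; here we use Lemma~\ref{lem:lev}(b) and multiply the fibers of $\T{A}$ and $\T{B}$ entrywise.
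The restriction of a Tucker tensor to a grid is obtained by restricting the rows of its factors.
So each of the $\tO(2^d/\alpha)$ grids costs $O(dnr+dr^{d+1})$.
The projection of $\T{Y}$ costs $O(dnr^2+dr^{d+1})$.
Altogether, the sweep takes $\tO(\alpha^{-4}2^dd^7(nr^2+r^{d+1}))$ flops.

\subsection{Analysis}
\begin{lemma}\label{lem:tuckeradm}
Let $\Delta>0$. With probability at least $1-\beta$, we have $\mu([n]^d)>0$ and all of $\pi^{(1)},\dots,\pi^{(d)}$ are admissible.
\end{lemma}
\begin{proof}
Fix a box $\mathsf I$. By Lemma~\ref{lem:krp}, each group average has mean $m(\mathsf I)$ and variance at most $2^dm(\mathsf I)^2/w_0=m(\mathsf I)^2/(576h^2)$.
There are fewer than $(2n)^d$ boxes.
By Lemma~\ref{lem:median} and a union bound, with probability at least $1-\beta$,
\[
|\mu(\mathsf I)-m(\mathsf I)|\le\frac{m(\mathsf I)}{4h}\qquad\text{for every box }\mathsf I .
\]
On this event $\mu([n]^d)>0$. If $m(\mathsf I)>0$, then a half $\mathsf I'$ of $\mathsf I$ is chosen with probability at least
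\[
\frac{1-1/(4h)}{1+1/(4h)}\cdot\frac{m(\mathsf I')}{m(\mathsf I)}\ge\Big(1-\frac1{2h}\Big)\frac{m(\mathsf I')}{m(\mathsf I)} .
\]
A fiber $j$ with $q_j>0$ is reached in at most $h$ steps, along which the ratios $m(\mathsf I')/m(\mathsf I)$ multiply to $q_j$.
Hence $p^{(k)}_j\ge q_j/2$ and $\pi^{(k)}_j\ge\max\{u_j,q_j\}/4$ for all $j$.
The set $J$ in Definition~\ref{def:adm} is therefore empty.
\end{proof}

\begin{theorem}[Tucker sweep]\label{thm:tucker}
Algorithm~\ref{alg:tucker} takes $\tO(\alpha^{-4}2^dd^7(nr^2+r^{d+1}))$ flops. Its output has rank at most $s$ and satisfies~\eqref{eqn:sweep} with probability at least $1-4d\beta$.
\end{theorem}
\begin{proof}
The cost was computed in Section~\ref{ssec:tuckeralg}, and we may again assume that $\Delta>0$.
By Lemmas~\ref{lem:tuckeradm} and~\ref{lem:columns}, the bound~\eqref{eqn:pcp} holds for all modes, except with probability $(2d+1)\beta$.
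Lemma~\ref{lem:subspace} with $W=I$ and $\nu=0$ then gives
\begin{equation}\label{eqn:modes}
\|(I-Q_kQ_k^\top)X_{(k)}\|^2\le(1+4\alpha)\,\tau_s(X_{(k)})+3\alpha\Delta/d,\qquad1\le k\le d .
\end{equation}

Condition on the $Q_k$ and view tensors as vectors. Let $Q=Q_1\otimes\cdots\otimes Q_d$ and $F=F_1\otimes\cdots\otimes F_d$.
By independence and Lemma~\ref{lem:rows} with $m=r$, we have $\E F=Q^\top$ and $\E F^\top F\preceq2^dI$.
So $F\T{R}$ is an unbiased estimate of $Q^\top\T{R}$ with mean squared error at most $2^d\Delta$, and $\E\|\T{D}_a-Q^\top\T{R}\|^2\le\alpha\Delta/36$.
By Lemma~\ref{lem:median}, except with probability $\beta$,
\[
\|\T{C}'-Q^\top\T{X}\|^2=\|\T{D}-Q^\top\T{R}\|^2\le\alpha\Delta .
\]
Combining this with~\eqref{eqn:hosvd} and~\eqref{eqn:modes},
\[
\|\T{X}-\T{Y}'\|^2=\|\T{X}-QQ^\top\T{X}\|^2+\|\T{C}'-Q^\top\T{X}\|^2\le(1+4\alpha)\,\tau+4\alpha\Delta .
\]
The total failure probability is at most $(2d+2)\beta\le4d\beta$.
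\end{proof}

\paragraph{Sums of products}
Both algorithms access $\T{X}$ only through entries and sketches, which are linear in $\T{X}$.
The error analysis uses the form of $\T{X}$ only through the rank bound in Lemma~\ref{lem:columns}.
Theorem~\ref{thm:main} therefore also holds for $\T{X}=\sum_{a=1}^m\T{A}_a\ast\T{B}_a$, with $\ln(6mr^2/\beta)$ in~\eqref{eqn:params} and with the cost multiplied by $m$ and a power of $\ln(2m)$.
The error bound refers to the sum, even if its terms cancel.

\section{Optimality of the cost}\label{sec:lower}
Let $M_1\in\{0,1\}^{r\times r}$ and $M_2,M_3\in\{0,1\}^{r\times N}$ be the adjacency matrices between the parts of a tripartite graph with parts of sizes $r$, $r$ and $N$.
The number of triangles is the sum of the entries of $(M_1M_2)\ast M_3$.
Classical matrix multiplication computes it in $O(r^2N)$ flops.

\begin{proposition}\label{prop:lower}
Consider any algorithm that achieves~\eqref{eqn:main} with $s=r$ and $\eta=(3r^2N)^{-2}$, with any finite factor in place of $1+\epsilon$.
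One call to it, together with work linear in the sizes of its input and output, counts the triangles in each of the following cases:
\begin{enumerate}
\item[(a)] the TT format, with $N=r$ a power of two, $n=2$ and $d=2\log_2r$;
\item[(b)] the Tucker format, with $N=r^{d-1}$;
\item[(c)] the Tucker format, with $N=n$.
\end{enumerate}
\end{proposition}
\begin{proof}
We write down $\T{A}$ and $\T{B}$, without any arithmetic, so that they equal $M_1M_2$ and $M_3$ up to reshaping and padding with zeros.

For (a), let the first $d/2$ cores be the identity matrices of orders $2,4,\dots,r$, and let the last $d/2$ cores be their mirror images.
The middle unfolding of this train is $I_r$.
Replacing the two middle cores by $M_1$ and $M_2$, suitably reshaped, gives $\T{A}$. Replacing them by $I_r$ and $M_3$ gives $\T{B}$.
Every sequential unfolding of $\T{X}$ has at most $r$ rows or at most $r$ columns.

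For (b), let the cores have mode-$1$ unfoldings $M_2$ and $M_3$. Let $U_1=M_1$, and let all other factors be $I_r$, padding each with zero rows.
Then $\T{X}$ is supported on $[r]^d$.

For (c) and $d=2$, use identity cores, with factors $M_1,M_2^\top$ for $\T{A}$ and $I_r,M_3^\top$ for $\T{B}$, again padded.
Then $\T{X}$ has at most $r$ nonzero rows. For $d>2$, support each further mode on a single index.

In all cases $\tau=0$ and $\|\T{X}\|^2\le r^3N$, and $\T{X}$ is supported on a known Cartesian product set of size $rN$.
By the Cauchy--Schwarz inequality, the sums of $\T{X}$ and $\T{Y}$ over this set differ by at most $(rN\cdot\eta r^3N)^{1/2}=1/3$.
The sum for $\T{Y}$ is a contraction with one vector in each mode, which takes linear time.
Rounding it to the nearest integer gives the number of triangles.
\end{proof}

In the three cases, $r^2N$ equals $r^3$, $r^{d+1}$ and $nr^2$, which are the terms in Theorem~\ref{thm:main}.
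Vassilevska Williams and Williams~\cite{VW18} showed that detecting triangles in $r$-vertex graphs in $O(r^{3-c})$ time, for some $c>0$, implies Boolean matrix multiplication in $O(r^{3-c'})$ time for some $c'>0$.
A TT algorithm with an exponent of $r$ below $3$, and with cost polynomial in $d$ and $\ln(1/\eta)$, would therefore yield a subcubic algorithm for Boolean matrix multiplication.

\section{Conclusions}
The Hadamard product of two tensor trains or two Tucker tensors can be recompressed with essentially the error bound of SVD-based rounding.
Up to logarithms, the cost depends on the mode size and the rank as it does for rounding a sum.
A few structured test vectors locate the current error, and entries of the product supply everything else.

The results are complexity bounds in exact arithmetic.
The constants are large and have not been optimized, and we report no numerical experiments.
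The dependence on $d$ in the TT format is cubic, whereas it is linear for the interpolation methods of~\cite{MKLS26,Rit26}, and we do not know the best possible power.
Two other questions remain open: whether the factor $\ln(1/\eta)$ can be removed, and whether the results extend to the hierarchical Tucker format, where fixing part of a multi-index no longer decouples the two factors as in~\eqref{eqn:cheap}.

\begin{thebibliography}{99}\small
\bibitem{ABC23} H. Al Daas, G. Ballard, P. Cazeaux, E. Hallman, A. Mi\k{e}dlar, M. Pasha, T. W. Reid, and A. K. Saibaba. Randomized algorithms for rounding in the tensor-train format. \emph{SIAM J. Sci. Comput.}, 45, 2023.
\bibitem{BM26} L. Beretta and C. Musco. A tight analysis of Khatri-Rao oblivious subspace embeddings. arXiv:2608.28094, 2026.
\bibitem{BMM23} V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Bulu\c{c}, and J. Demmel. Fast exact leverage score sampling from Khatri-Rao products with applications to tensor decomposition. In \emph{NeurIPS}, 2023.
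\bibitem{BRMR24} V. Bharadwaj, B. T. Rakhshan, O. A. Malik, and G. Rabusseau. Efficient leverage score sampling for tensor train decomposition. In \emph{NeurIPS}, 2024.
\bibitem{CEMT25} C. Cama\~no, E. N. Epperly, R. A. Meyer, and J. A. Tropp. Faster linear algebra algorithms with structured random matrices. arXiv:2508.21189, 2025.
\bibitem{CEMT26} C. Cama\~no, E. N. Epperly, R. A. Meyer, and J. A. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.
\bibitem{CET25} C. Cama\~no, E. N. Epperly, and J. A. Tropp. Successive randomized compression: A randomized algorithm for the compressed MPO-MPS product. Preprint, 2025.
\bibitem{CDF26} P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
\bibitem{CEMMP15} M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. In \emph{STOC}, 2015.
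\bibitem{CMM17} M. B. Cohen, C. Musco, and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. In \emph{SODA}, 2017.
\bibitem{DDV00} L. De Lathauwer, B. De Moor, and J. Vandewalle. A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21, 2000.
\bibitem{DRVW06} A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory Comput.}, 2, 2006.
\bibitem{FS23} M. Farazmand and A. K. Saibaba. Tensor-based flow reconstruction from optimally located sensor measurements. \emph{J. Fluid Mech.}, 962, 2023.
\bibitem{FV12} A. J. Ferris and G. Vidal. Perfect sampling with unitary tensor networks. \emph{Phys. Rev. B}, 85, 2012.
\bibitem{GOS10} S. A. Goreinov, I. V. Oseledets, and D. V. Savostyanov. Wedderburn rank reduction and Krylov subspace method for tensor approximation. Part 1: Tucker case. arXiv:1004.1986, 2010.
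\bibitem{HS16} D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{KP17} D. Kressner and L. Peri\v{s}a. Recompression of Hadamard products of tensors in Tucker format. \emph{SIAM J. Sci. Comput.}, 39, 2017.
\bibitem{Kri19} D. Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.}, 49, 2019.
\bibitem{MKLS26} Z. Meng, Y. Khoo, J. Li, and E. M. Stoudenmire. Recursive sketched interpolation: Efficient Hadamard products of tensor trains. Preprint, 2026.
\bibitem{Ose11} I. V. Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 33, 2011.
\bibitem{RR20} B. T. Rakhshan and G. Rabusseau. Tensorized random projections. In \emph{AISTATS}, 2020.
\bibitem{Rit26} M. K. Ritter. Fast elementwise operations on tensor trains with alternating cross interpolation. arXiv:2604.00037, 2026.
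\bibitem{SVB25} A. K. Saibaba, B. D. Verma, and G. Ballard. Improved analysis of Khatri-Rao random projections and applications. arXiv:2507.23207, 2025.
\bibitem{STZ10} D. Savostyanov, E. Tyrtyshnikov, and N. Zamarashkin. Fast truncation of mode ranks for bilinear tensor operations. arXiv:1004.4919, 2010.
\bibitem{SHXY24} Z. Sun, J. Huang, C. Xiao, and C. Yang. HaTT: Hadamard avoiding TT recompression. Preprint, 2024.
\bibitem{Tro12} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem{VVM12} N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen. A new truncation strategy for the higher-order singular value decomposition. \emph{SIAM J. Sci. Comput.}, 34, 2012.
\bibitem{VW18} V. Vassilevska Williams and R. R. Williams. Subcubic equivalences between path, matrix, and triangle problems. \emph{J. ACM}, 65, 2018.
\end{thebibliography}
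\end{document}
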